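# Sharp Worst-Case Error Bounds for Factorized Asymptotic Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujimaki and Morinaga showed that, for a fixed mixture model and $N$ data drawn from it, factorized asymptotic Bayesian inference (FAB) approximates the marginal log-likelihood up to $o(N)$. This paper replaces that limit by optimal finite-sample bounds which hold for every data set. The method is to bound the loss from factorization by a count of labelings, which depends neither on the scale of the data nor on the prior. There are three results. 1) For $C$ exponential-family components with a $d$-dimensional statistic, the worst-case loss has order exactly $Cd\log(2N/d)$, so it is uniformly $o(N)$ if and only if $Cd\log C=o(N)$. 2) For general components with $\mathcal D_c$ parameters, the best possible coefficient of $\log N$ is $\sum_c\mathcal D_c+(C-1)/2$. 3) For two unit-covariance Gaussians in dimension $D\ge2$, the worst-case error of FAB is $(D+o(1))\log N$.

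## 1 Introduction

Bayesian comparison of mixture models rests on the marginal likelihood, a sum over all $C^N$ assignments of $N$ data to $C$ components. Fujimaki and Morinaga [6] approximate it in two steps. Applying the Laplace method to each term gives the factorized information criterion (FIC). Bounding FIC from below with a factorized distribution on assignments gives the objective of FAB. Their main theorem (Theorem 8, which combines their Theorems 3 and 7) says that the total error is $o(N)$. It assumes a fixed model and a true distribution, and its argument takes FAB to reach the maximum likelihood estimator.

Later studies refine the error for a fixed model. Hayashi, Maeda and Fujimaki [7] state an $\mathcal O(1)$ error for a generalized FIC, under regularity assumptions and a compactly supported prior. For the closely related variational Bayesian (VB) bound, Watanabe and Watanabe [14] bounded the coefficient of $\log N$, Wang and Yang [13] determined it, and Pham, Le and Ho [10] analyzed the terms of order one. These three studies assume independent samples from a fixed finite mixture.

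A separate literature bounds the error of factorized approximations in finite samples, through covering numbers of gradients [2] or the spectrum of an interaction matrix [5]; see [16] for latent variable models. Bounds of the first two kinds deteriorate when the data are rescaled.

This paper determines how large the error can be when nothing is assumed about the source of the data. The contributions are the following.

**Consistency on Every Data Set** For exponential-family components, the maximum of the FAB objective is within
$$\mathcal R=(C-1)(d+1)\log\frac{eNC}{2(d+1)}\tag{1}$$
of FIC. The VB bound is within the same distance of the marginal log-likelihood, for every prior (Theorem 5). For Gaussian mixture models (GMM) with conjugate priors, this proves the main theorem of [6] with error $\mathcal R+\mathcal O(1)$ on all data sets. Theorem 7 treats general components.

**Optimality** Explicit data sets establish the following facts.

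1. The bound (1) is optimal up to an absolute factor, jointly in $N$, $C$ and $d$. This gives the exact threshold for uniform consistency (Theorem 9).
2. For general components, the coefficient $\sum_c\mathcal D_c+(C-1)/2$ cannot be lowered for any $C$ and $\mathcal D_c$ (Theorem 7).
3. For two unit-covariance Gaussians the exact coefficient is $D$ (Theorem 10). In particular, an $\mathcal O(1)$ error for FAB cannot hold uniformly in the data.

These are worst-case results. For a fixed true mixture, the expansions in [10, 13] remain more precise.

## 2 Preliminaries

We consider mixtures $p(x|\boldsymbol\theta)=\sum_{c=1}^C\alpha_cp_c(x|\boldsymbol\phi_c)$ with $C\ge2$. The weights $\alpha_c$ are positive, and $\boldsymbol\phi_c$ has dimension $\mathcal D_c\ge1$. The data $\boldsymbol x^N=x_1,\dots,x_N$ are arbitrary.

A soft assignment is an array $q=(q_{nc})$ whose rows are probability vectors. Those with entries in $\{0,1\}$ are the labelings $z$. We also regard $q$ as a product distribution $q(z)$ on labelings, with entropy $H(q)$. Put $N_c=\sum_nq_{nc}$ and $\ell(q,\boldsymbol\theta)=\sum_{n,c}q_{nc}\log(\alpha_cp_c(x_n|\boldsymbol\phi_c))$. The Bayesian score of $q$ and its Laplace approximation are
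$$\Psi_B(q)=\log\int e^{\ell(q,\boldsymbol\theta)}p(d\boldsymbol\theta),$$
$$\Psi_L(q)=\sup_{\boldsymbol\theta}\Big\{\ell(q,\boldsymbol\theta)+\sum_cr_c(\boldsymbol\phi_c)\Big\}-\frac{C-1}2\log N-\sum_c\frac{\mathcal D_c}2\log(1+N_c).$$
The functions $r_c$ are arbitrary. The choice $r_c=0$ gives the criterion of [6], and other choices give the maximum a posteriori version in its Section 4.5. We write $\log(1+N_c)$ for their $\log N_c$, because otherwise an empty component makes the criterion infinite.

For a function $\Psi$ of soft assignments, define
$$\mathcal E(\Psi)=\log\sum_ze^{\Psi(z)},\qquad\mathcal F(\Psi)=\sup_q\{\Psi(q)+H(q)\},\qquad\Delta(\Psi)=\mathcal E(\Psi)-\mathcal F(\Psi).$$
Then $\mathcal E(\Psi_B)=\log p(\boldsymbol x^N)$ and $\mathcal E(\Psi_L)=FIC$, with the maximum that defines FIC taken over all distributions on labelings. The value $\mathcal F(\Psi_L)=FIC^*_{LB}$ is the maximum of the FAB objective, and $\mathcal F(\Psi_B)=VB^*$ is the maximum of the VB bound. The collapsed bound from which FIC is derived has the maximum
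$$VLB^*=\sup_q\{\mathbb E_q\Psi_B(z)+H(q)\}$$
over product distributions.

We always assume that $p_c(x_n|\boldsymbol\phi_c)>0$ and that the score in question is finite at every labeling (**B1**). In addition we use one of two conditions.

The components form an exponential family (**B2**) if, for a statistic $T(x)\in\mathbb R^d$,
$$\log p_c(x|\boldsymbol\phi_c)=h_c(x)+\eta_c(\boldsymbol\phi_c)\cdot(1,T(x)).$$
The functions $h_c,\eta_c$ and the parameter sets are unrestricted. Examples are GMM, polynomial curve mixtures (PCM) and autoregressive mixtures.

The components are tame (**B3**) if the functions $p_c(x|\boldsymbol\phi_c)$ are definable in one o-minimal structure on the real field. By Wilkie's theorem [15], this covers all densities built from finitely many arithmetic operations, exponentials, logarithms and case distinctions.

The letter $K$ denotes constants that depend on neither $N$ nor the data.

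**Lemma 1** *Both scores are convex and lower semicontinuous, $FIC^*_{LB}\le FIC$, and $VB^*\le VLB^*\le\log p(\boldsymbol x^N)$.*

**Proof 1** The score $\Psi_L$ is a supremum of continuous convex functions. For $\Psi_B$, use Hölder's inequality and Fatou's lemma. The inequalities of Jensen and Gibbs then give $\Psi(q)+H(q)\le\mathbb E_q\Psi(z)+H(q)\le\mathcal E(\Psi)$. ∎

## 3 Uniform Accuracy of FIC for Gaussian Mixtures

Put $\Lambda=\max_z|\Psi_B(z)-\Psi_L(z)|$, so that
$$|FIC-\log p(\boldsymbol x^N)|\le\Lambda.\tag{2}$$
For GMM in $\mathbb R^D$, the classical conjugate formulas bound $\Lambda$ independently of the data.

**Theorem 2** *Let $\boldsymbol\alpha$ have the Dirichlet$(\frac12,\dots,\frac12)$ prior, and let $\boldsymbol\alpha,\boldsymbol\phi_1,\dots,\boldsymbol\phi_C$ be independent.*

*(a) For components $\mathcal N(\mu,I)$ with prior $\mathcal N(0,I)$ and $r_c=-|\mu|^2/2$, we have $\Lambda\le KC\log C$ for $N\ge C$, where $K$ is absolute.*

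*(b) For components $\mathcal N(\mu,\Sigma)$, take $\nu_0>D-1$, $\beta_0>0$, $A_0\succ0$ and*
$$r_c=-\tfrac{\nu_0}2\log|\Sigma|-\tfrac12\operatorname{tr}(A_0\Sigma^{-1})-\tfrac{\beta_0}2(\mu-\mu_0)^T\Sigma^{-1}(\mu-\mu_0).$$
*With the normal-inverse-Wishart prior proportional to $e^{r_c}|\Sigma|^{-(D+2)/2}$, we have $\Lambda\le K$.*

**Proof 2** Both scores split into a term for the weights and a term for each component. Stirling's formula gives $\log\Gamma(N_c+\frac12)=N_c\log N_c-N_c+\mathcal O(1)$ for all $N_c\ge0$. Hence
$$\log\frac{\Gamma(C/2)\prod_c\Gamma(N_c+\frac12)}{\Gamma(\frac12)^C\,\Gamma(N+C/2)}=\sum_cN_c\log\frac{N_c}N-\frac{C-1}2\log N+\mathcal O(C\log C).$$
In (a), the logarithm of each component integral equals the corresponding supremum minus $\frac D2\log(1+N_c)$ exactly.

In (b), put $\nu=\nu_0+N_c$ and let $A$ be the posterior scale matrix. The supremum and the logarithm of the integral are, respectively,
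$$-\tfrac{N_cD}2\log2\pi-\tfrac\nu2(\log|A|-D\log\nu+D),$$
$$-\tfrac{N_cD}2\log\pi-\tfrac\nu2\log|A|+\sum_{i=0}^{D-1}\log\Gamma\big(\tfrac{\nu-i}2\big)-\tfrac D2\log(\beta_0+N_c)+\text{const}.$$
The matrix $A$ cancels in their difference. By Stirling's formula, the second minus the first is $-\frac{\mathcal D_c}2\log(1+N_c)+\mathcal O(1)$, where $\mathcal D_c=D(D+3)/2$. ∎

## 4 Worst-Case Analysis of FAB

### 4.1 Reduction to Counting

For a real array $U=(U_{nc})$, let $q^U_{nc}=e^{U_{nc}}/\sum_{c'}e^{U_{nc'}}$. The first lemma is the usual Gibbs identity, applied to an affine minorant of the score.

**Lemma 3** *If $\chi(q)=\chi_0+\sum_{n,c}q_{nc}U_{nc}$ satisfies $\chi\le\Psi$, then $e^{\chi(z)}\le e^{\mathcal F(\Psi)}q^U(z)$ for every labeling $z$.*

**Proof 3** We have $\chi(z)-\log q^U(z)=\chi_0+\sum_n\log\sum_ce^{U_{nc}}=\chi(q^U)+H(q^U)\le\mathcal F(\Psi)$. ∎

Choosing a different minorant for each $z$ leads to a Shtarkov sum [12], which we bound by the Gumbel-max device [9]. Scale-free bounds of this kind are known for logistic regression [3, 4]. Here they serve to control the loss from factorization.

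Let $\mathcal U$ be a set of arrays and $G$ a further array. Let $\mathcal Z(\mathcal U,G)$ be the set of labelings which, for some $U\in\mathcal U$, select the unique largest entry in every row of $U+G$.

**Lemma 4** *$\sum_z\sup_{U\in\mathcal U}q^U(z)\le\max_G|\mathcal Z(\mathcal U,G)|$.*

**Proof 4** Let $G$ have independent standard Gumbel entries. The row maxima of $U+G$ are almost surely unique, and the labeling they select has law $q^U$. Choose any $U(z)\in\mathcal U$ for each $z$. Then $\sum_zq^{U(z)}(z)$ is the expected number of labelings $z$ selected by $U(z)+G$. All of these belong to $\mathcal Z(\mathcal U,G)$. ∎

### 4.2 Consistency

The following theorem is the finite-sample form of Theorems 7 and 8 of [6].

**Theorem 5** *Assume **B2** and $N\ge d+1$, and let $\mathcal R$ be given by (1). For every data set and every prior,*
$$0\le FIC-FIC^*_{LB}\le\mathcal R,\qquad0\le\log p(\boldsymbol x^N)-VB^*\le\mathcal R,$$
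$$-\Lambda\le\log p(\boldsymbol x^N)-FIC^*_{LB}\le\mathcal R+\Lambda.$$

**Proof 5** Let $\Psi$ be either score. Put $V=(C-1)(d+1)$ and
$$S(q)=\Big(\sum_nq_{nc}(1,T(x_n))\Big)_{c<C}\in\mathbb R^V.$$
The sum for $c=C$ is determined by the others. Therefore $\Psi(q)=\sum_{n,c}q_{nc}h_c(x_n)+\psi(S(q))$, where $\psi$ is finite, convex and lower semicontinuous on a polytope. Such a function is the supremum of its affine minorants. A minorant with slope $\lambda=(\lambda_1,\dots,\lambda_{C-1})$ corresponds to the array
$$U_{nc}=h_c(x_n)+\lambda_c\cdot(1,T(x_n)),\qquad\lambda_C=0.\tag{3}$$
Let $\mathcal U$ be the set of these arrays. Lemma 3 gives $e^{\Psi(z)}\le e^{\mathcal F(\Psi)}\sup_{\mathcal U}q^U(z)$. Summing over $z$ and applying Lemma 4, we obtain
$$e^{\Delta(\Psi)}\le\max_G|\mathcal Z(\mathcal U,G)|.$$

Fix $G$. The equations $U_{nc}+G_{nc}=U_{nc'}+G_{nc'}$ define $m=NC(C-1)/2\ge V$ hyperplanes in the space of $\lambda$. Each labeling in $\mathcal Z(\mathcal U,G)$ is selected on an open set of $\lambda$, and the selected labeling is constant on each cell of the arrangement. By [8, Chapter 6], the number of cells is at most $\sum_{i\le V}\binom mi\le(em/V)^V=e^{\mathcal R}$. Lemma 1 and (2) complete the proof. ∎

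For the full-covariance GMM of Theorem 2(b), every data set therefore satisfies
$$-K\le\log p(\boldsymbol x^N)-FIC^*_{LB}\le(C-1)(\mathcal D_c+1)\log N+K.$$

### 4.3 Initialization

Theorem 5 concerns the global maximum, whereas FAB is a local ascent method. The proof also supplies suitable starting points, polynomially many when $C$ and $d$ are fixed. We run FAB without pruning and assume that its M-step has a solution.

**Corollary 6** *Let $\mathcal U$ be as in (3), and draw $\lceil2te^{\mathcal R}\rceil$ independent Gumbel arrays $G$. Start FAB from every labeling in the sets $\mathcal Z(\mathcal U,G)$. With probability at least $1-e^{-t}$, some run has objective at least $FIC-\mathcal R-\log2$ from its first V-step onward.*

**Proof 6** Let $q_z$ be the result of one M-step and one V-step from $z$. These steps form the affine minorant of $\Psi_L$ that is tight at $z$, and then its distribution $q^U$. (If a component is empty, $q_z$ is a limit of such distributions.) By the identity in Proof 3, the objective is then $v(z)=\Psi_L(z)-\log q_z(z)$. It does not decrease afterwards.

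We have $e^{FIC}=\sum_zq_z(z)e^{v(z)}$ and $\sum_zq_z(z)\le e^{\mathcal R}$. Call $z$ good if $v(z)\ge FIC-\mathcal R-\log2$. The other labelings contribute at most half of $e^{FIC}$. Since $v\le FIC$, it follows that $\sum_{\text{good}}q_z(z)\ge\frac12$.

Thus $\mathcal Z(\mathcal U,G)$ contains at least $\frac12$ good labelings in expectation. It has at most $e^{\mathcal R}$ elements, so it contains a good one with probability at least $e^{-\mathcal R}/2$. Independent repetition gives the claim. ∎

### 4.4 General Components

Outside exponential families we use the following result [1]. For a fixed definable family of subsets of $\mathbb R^k$ in an o-minimal structure, the points of $\mathbb R^k$ realize $\mathcal O(m^k)$ membership patterns with respect to any $m$ sets of the family.

**Theorem 7** *Put $\kappa=\sum_c\mathcal D_c+(C-1)/2$.*

*(a) Under **B3**, every data set satisfies $FIC-FIC^*_{LB}\le\kappa\log N+K$. The same bound holds for $\log p(\boldsymbol x^N)-VLB^*$ if $\boldsymbol\alpha$ has a Dirichlet prior and $\boldsymbol\phi=(\boldsymbol\phi_1,\dots,\boldsymbol\phi_C)$ has any prior independent of $\boldsymbol\alpha$.*

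*(b) For all $C,\mathcal D_1,\dots,\mathcal D_C$ there is a tame model, with $r_c=0$, such that for every large $N$ some data set has $FIC-FIC^*_{LB}\ge\kappa\log(N/\log N)-K$.*

**Proof 7** (a) In each score, let $g(N_1,\dots,N_C)$ collect the term for the weights and, for $\Psi_L$, the penalties. It is a sum of convex functions of the single counts, with second derivatives at most $K/N_c$ for $N_c\ge1$.

Group the labelings by the vector $i$ with entries $i_c=\lfloor\sqrt{N_c}\rfloor$. These vectors lie within distance $\sqrt C$ of a sphere of radius $\sqrt N$, so there are at most $KN^{(C-1)/2}$ groups. Taking tangents at $\max(i_c^2,1)$ gives an affine function $g_i\le g$ such that $g\le g_i+K$ on group $i$.

Let $\mathcal U_i$ consist of the arrays $U_{nc}(\boldsymbol\phi)=\partial_cg_i+\log p_c(x_n|\boldsymbol\phi_c)$. Each comparison within a row of $U+G$ has the form $p_c(x_n|\boldsymbol\phi_c)>\gamma\,p_{c'}(x_n|\boldsymbol\phi_{c'})$ for a real $\gamma$. These conditions define $\mathcal O(N)$ sets from one definable family in the space of $\boldsymbol\phi$. Lemma 4 gives
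$$\sum_z\sup_{\mathcal U_i}q^U(z)\le\Pi:=KN^{\sum_c\mathcal D_c}.\tag{4}$$
By Lemma 3, $e^{\Psi_L(z)}\le Ke^{\mathcal F(\Psi_L)}\sup_{\mathcal U_i}q^U(z)$ on group $i$. Summing over labelings and groups proves the first claim.

For the second claim, write
$$e^{g_i(z)}\int p(\boldsymbol x^N|z,\boldsymbol\phi)\,p(d\boldsymbol\phi)=Z_i\,\bar q_i(z),$$
where the distribution $\bar q_i$ is an average of the $q^{U(\boldsymbol\phi)}$. Then $Z_i\bar q_i(z)\le e^{\Psi_B(z)}$ for all $z$, and $p(\boldsymbol x^N)\le K\sum_iZ_i$.

Take $i$ with the largest $Z_i$. The average of $\mathrm{KL}(q^{U(\boldsymbol\phi)}\|\,\cdot\,)$ is minimized at $\bar q_i$. By (4) it is at most $\log\Pi$ at the distribution proportional to $\sup_{\mathcal U_i}q^U$. Hence some product distribution $q$ has $\mathrm{KL}(q\|\bar q_i)\le\log\Pi$, and $VLB^*\ge\log Z_i-\log\Pi$. This proves the claim.

(b) Let $x=(w_1,\dots,w_C,t,y)$ with covariates $w_c\in\mathbb R^{\mathcal D_c}$, $t\in\mathbb R$ and a binary response $y$. Component $c$ gives $y=1$ the probability
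$$\tfrac13\big(1+b(w_c\cdot\boldsymbol\phi_c-t)\big),\qquad b(u)=\max(0,1-u^2)^3.$$
Let $k=A\log N+\mathcal O(1)$ be a multiple of every $\mathcal D_c$, where $A$ is a large constant, and put $m=\lfloor N/(Ck)\rfloor$. All responses are $1$. For each $c$, each coordinate $i\le\mathcal D_c$ and each $l\in\{1,\dots,m\}$, take a block of $k/\mathcal D_c$ points with $w_c=e_i$, $t=2l$ and the other $w_{c'}$ zero. The remaining points have all $w_c=0$ and $t=2$.

Each coordinate $\phi_{ci}$ activates at most one block, so
$$\log p(\boldsymbol x^N|\boldsymbol\theta)\le-N\log3+k\sum_c\log(1+\alpha_c),\tag{5}$$
with equality if all $\phi_{ci}\in\{2,4,\dots,2m\}$. Let $\ell^*$ be the maximum of the right side. It is attained only at uniform weights. Put $P=C-1+\sum_c\mathcal D_c$.

In $\Psi_L(q)$ the optimal weights are $\alpha_c=N_c/N$, and $\ell(q,\boldsymbol\theta)+H(q)\le\log p(\boldsymbol x^N|\boldsymbol\theta)$. If some $N_c<N/(2C)$, then (5) is below $\ell^*-P\log N$ for large $A$. Otherwise the penalty is at least $\frac P2\log N-K$. In both cases,
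$$FIC^*_{LB}\le\ell^*-\tfrac P2\log N+K.$$

Let $\Theta'$ consist of the parameters with all $\phi_{ci}\in\{2,\dots,2m\}$ whose weights lie within $k^{-1/2}$ of uniform, on a grid of spacing $A/\sqrt N$. Then $|\Theta'|\ge(N/\log N)^\kappa/K$, and each member has log-likelihood at least $\ell^*-K$.

Draw $z$ from $p(z|\boldsymbol x^N,\boldsymbol\theta)$ with $\boldsymbol\theta\in\Theta'$. In a block belonging to component $c$, label $c$ has probability $2\alpha_c/(1+\alpha_c)$ if the block is active, and $\alpha_c$ if it is not. The overall label frequencies have means $\alpha_c+\mathcal O(k/N)$. By Hoeffding's inequality and a union bound, for large $A$ these frequencies recover $\boldsymbol\theta$ with probability at least $\frac12$. The recovery events are disjoint, so
$$\sum_z\sup_{\boldsymbol\theta}p(\boldsymbol x^N,z|\boldsymbol\theta)\ge\tfrac12|\Theta'|e^{\ell^*-K}.$$
The penalty never exceeds $\frac P2\log N+K$. Hence $FIC\ge\ell^*-\frac P2\log N+\log|\Theta'|-K$. ∎

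## 5 Worst-Case Data Sets

We now turn to PCM and GMM, the two model classes studied in [6]. Let $W(N,C,d)$ be the supremum of any one of
$$FIC-FIC^*_{LB},\qquad\log p(\boldsymbol x^N)-VB^*,\qquad\log p(\boldsymbol x^N)-VLB^*$$
over all models satisfying **B2**, all priors and all data sets. The following lemma converts ties in least squares into lower bounds on $W$.

**Lemma 8** *Let the components be linear Gaussian models with unit noise covariance and $r_c=0$. Let $\mathcal Z^*$ be the set of labelings that minimize the total residual sum of squares $RSS(z)$. Suppose that, under every $z\in\mathcal Z^*$, each component receives $N/C$ points with one and the same list of covariates. Multiply the responses by $t$, and use the prior $\mathcal N(0,t^4I)$ for the coefficients and a Dirichlet prior for the weights. As $t\to\infty$, each of the three differences has lower limit at least $\log|\mathcal Z^*|$.*

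**Proof 8** A component with design $X$ and responses $ty$ has marginal likelihood proportional to
$$|I+t^4X^TX|^{-1/2}\exp\Big(-\frac{t^2}2\min_\beta\big\{|y-X\beta|^2+t^{-4}|\beta|^2\big\}\Big).$$
Thus both scores equal $-t^2RSS(z)/2+\mathcal O(\log t)$, and each is constant on $\mathcal Z^*$ up to $o(1)$. The distribution $\pi_t(z)\propto e^{\Psi(z)}$ therefore tends to the uniform distribution $\pi$ on $\mathcal Z^*$.

By Proof 1, each difference is at least $\inf_q\mathrm{KL}(q\|\pi_t)$ over product distributions. By compactness and lower semicontinuity, its lower limit is at least $\inf_q\mathrm{KL}(q\|\pi)$. Two labelings with equal counts cannot differ in exactly one position. Hence a product distribution supported on $\mathcal Z^*$ is a point mass, and the last infimum is $\log|\mathcal Z^*|$. ∎

### 5.1 Polynomial Curve Mixture

Take curves of degree $k-1$ with $k\le N/C$. The statistic consists of $X,\dots,X^{2k-2}$ and $Y,YX,\dots,YX^{k-1}$, and has dimension $3k-2$.

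Choose positive integers $m_1,\dots,m_k$ with sum $N/C$. For $j\in\{1,\dots,k\}$ and $y\in\{1,\dots,C\}$, take $m_j$ copies of the point $(X,Y)=(j,y)$. Any $k$ values can be interpolated. So $RSS(z)=0$ exactly when, at each $j$, the $C$ values of $Y$ go to the $C$ components bijectively. Lemma 8 applies with $|\mathcal Z^*|=(C!)^k$ and gives
$$W(N,C,d)\ge k\log C!\qquad\text{if }3k-2\le d.\tag{6}$$

### 5.2 Gaussian Mixture Model

#### 5.2.1 Many Components

Take components $\mathcal N(\mu_c,I)$ in $\mathbb R^d$, and let $k\le\min(d/2,N/C)$. Choose integers $m_1,\dots,m_k\ge\lfloor N/(Ck)\rfloor$ with sum $N/C$. In the $j$-th of $k$ orthogonal planes, place a regular $2m_j$-gon centered at the origin. Scale it so that the sum of $m_j$ consecutive vertices has squared length $2m_j$. Call these $2N/C$ points a group.

Consider a subset of the group that contains a fraction $p_j$ of polygon $j$, and a fraction $p>0$ of the whole group. Among sets of vertices of a given size, exactly the consecutive ones have the longest sum, as one sees by projecting onto the direction of the sum. So the sum $s$ of the subset satisfies
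$$|s|^2\le\sum_j2m_j\sin^2(\pi p_j)\le\sum_j8m_jp_j(1-p_j)\le\frac{8N}Cp(1-p).$$
The second inequality is an equality only if all $p_j\in\{0,\frac12,1\}$, and the third only if all $p_j=p$.

Dividing by the size $2Np/C$ bounds the between-cluster sum of squares of the subset by $4(1-p)$. Splitting a group into $l$ nonempty clusters therefore lowers $RSS$ by at most $4(l-1)$. For $l\ge2$, equality holds exactly when $l=2$ and every polygon is cut into two consecutive halves.

Take $\lfloor C/2\rfloor$ translates of the group. If $C$ is odd, add one further group of $N/C$ identical points. Place the groups so far apart that no optimal cluster meets two of them. The total reduction of $RSS$ is then at most $4\lfloor C/2\rfloor$, with equality exactly when every polygonal group is halved as above. Lemma 8 applies with $|\mathcal Z^*|\ge(\prod_j2m_j)^{\lfloor C/2\rfloor}$. Since $2m_j\ge N/(Ck)$,
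$$W(N,C,d)\ge\lfloor C/2\rfloor\,k\log\frac N{Ck}.\tag{7}$$

**Theorem 9** *Let $C,d\ge2$, and let $N\ge Cd$ be a multiple of $C$. Then*
$$\frac1{15}Cd\log\frac{2N}d\le W(N,C,d)\le3Cd\log\frac{2N}d.$$
*Along any sequence of such triples, $W=o(N)$ if and only if $Cd\log C=o(N)$.*

**Proof 9** The upper bound follows from Theorem 5, because $d+1\le3d/2$ and $C\le N/d$. Taking $k=\lceil d/3\rceil$ in (6) and using $\log C!\ge\frac C2\log C$ gives $6W\ge Cd\log C$. Taking $k=\lfloor d/2\rfloor$ in (7) gives $9W\ge Cd\log(2N/(Cd))$. Their sum is the lower bound.

With $y=N/(Cd)\ge1$, the ratio $W/N$ has order $(\log2y+\log C)/y$. This tends to zero exactly when $(\log C)/y$ does. ∎

#### 5.2.2 Two Components

For two components we determine the leading constant in the main theorem of [6], with a fixed prior.

**Theorem 10** *For the model of Theorem 2(a) with $C=2$ and $D\ge2$, every data set satisfies*
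$$-K\le\log p(\boldsymbol x^N)-FIC^*_{LB}\le D\log N+K.$$
*As $N\to\infty$ through even values, the supremum of this difference over data sets is $(D+o(1))\log N$.*

**Proof 10** By Theorem 2 it suffices to study $\Delta(\Psi_L)$. Put
$$\bar N=N+2,\qquad u=\frac{N_1+1}{\bar N},\qquad\bar x=\frac1{\bar N}\sum_nx_n,\qquad s=\sum_nq_{n1}x_n-(N_1+1)\bar x.$$
Maximizing over $\boldsymbol\theta$ gives
$$\Psi_L(q)=g(N_1)+\tfrac12|w|^2+\text{const},\qquad w=\frac s{\sqrt{\bar Nu(1-u)}},\tag{8}$$
where $g(\nu)=\nu\log\nu+(N-\nu)\log(N-\nu)-\frac D2\log((\nu+1)(N-\nu+1))$. The right side of (8) is convex in $(N_1,s)\in[0,N]\times\mathbb R^D$.

**Upper bound.** Write $\mathcal F=\mathcal F(\Psi_L)$, so that $\Psi_L(z)\le\mathcal F$ for all $z$. Let $\rho=\max_z|w(z)|$. There are $2^N$ labelings, and $g$ varies by $\mathcal O(N)$. Hence, for a suitable $K$, the labelings outside the shell
$$\rho^2-KN\le|w|^2\le\rho^2$$
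contribute at most $e^{\mathcal F}$ to $\sum_ze^{\Psi_L(z)}$. The two labelings with $N_1\in\{0,N\}$ contribute at most $2e^{\mathcal F}$.

Fix any other value of $N_1$. For $w'\in\mathbb R^D$, take the tangent plane of (8) at the point with this count and $w=w'$. Lemma 3 gives a product distribution $q_{w'}$ such that
$$e^{\Psi_L(z)}\le e^{\mathcal F+|w(z)-w'|^2/2}\,q_{w'}(z)\tag{9}$$
for all labelings with this count.

If $\rho\le N$, the shell is covered by $KN^{D-1}$ unit balls. Indeed, $KN^{D/2}$ balls suffice when $\rho\le\sqrt N$, and $K\rho^{D-1}(N/\rho)$ suffice otherwise. Applying (9) at their centers bounds the contribution of this count by $KN^{D-1}e^{\mathcal F}$.

If $\rho>N$, every point of the shell is within distance $K$ of the sphere $|w'|=\rho$. On this sphere the log-odds of $q_{w'}$ are affine in $w'$, because the derivative of (8) in $N_1$ depends on $w'$ only through $|w'|$. Stereographic projection turns the signs of $N$ affine functions on the sphere into the signs of $N$ quadratics in $D-1$ variables. These have $\mathcal O(N^{D-1})$ sign patterns [8, Chapter 6]. Lemma 4 and (9) again give the contribution $KN^{D-1}e^{\mathcal F}$.

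Summing over $N_1$ proves $\Delta(\Psi_L)\le D\log N+K$.

**Lower bound.** Fix an integer $j\ge3$, on which constants may now depend, and put $m=\lfloor N^{1-2/j}\rfloor$. We construct data with at least $m^D/K$ nearly optimal labelings, for which the optimal factorized distribution has bounded entropy.

*Step 1: a level set of the score.* The data will be $x_n=\sqrt{\bar N}\xi_n$, with bounded $\xi_n$ summing to zero. Put $\sigma=(\sigma_1,\sigma')=\bar N^{-1}\sum_nq_{n1}\xi_n\in\mathbb R\times\mathbb R^{D-1}$. Then (8) reads $\Psi_L=\Psi_0+\bar N^2E$ for a constant $\Psi_0$, where
$$E(u,\sigma)=\frac{|\sigma|^2}{2u(1-u)}-\frac12+\epsilon(u),\qquad\epsilon(u)=\frac{g(\bar Nu-1)-g(N/2)}{\bar N^2}.$$
The function $\epsilon$ is symmetric about $\frac12$ and tends to zero uniformly. Near $\frac12$, each of its derivatives also tends to zero uniformly.

For $a=(u-\frac12,\sigma')\in\mathbb R^D$ near zero, define
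$$\Phi(a)=\tfrac12-\sqrt{u(1-u)(1-2\epsilon(u))-|\sigma'|^2}.$$
Factoring a difference of squares shows that, as $(u,\sigma)\to(\frac12,\frac12e_1)$,
$$E=(2+o(1))\,\delta,\qquad\delta=\sigma_1-\tfrac12+\Phi(a).\tag{10}$$
The function $\Phi$ is even and vanishes at zero. It converges with all derivatives to $\frac12-\sqrt{\frac14-|a|^2}=|a|^2+\mathcal O(|a|^4)$.

*Step 2: ridge functions.* A star will denote the Legendre transform over a fixed small neighborhood of zero. The function $\Phi^*(v)$ has uniformly bounded derivatives near zero, and its quadratic part tends to $|v|^2/4$.

Let $y_1,\dots,y_J$ be a product grid in $\mathbb R^{D-1}$ with $j$ values on each axis, of mean zero and variance one. Put $b_k=(1,y_k)$, so that $\sum_k(v\cdot b_k)^2=J|v|^2$.

For each $i<j$, the powers $(v\cdot b_k)^i$ span the forms of degree $i$, a standard fact about ridge functions [11]. Indeed, if a linear functional annihilates them, applying it to $(v\cdot b)^i$ gives a form in $b$ that vanishes at every $b_k$. That form is zero, and so is the functional. We can therefore choose polynomials $f_k$ with bounded coefficients such that $f_k(0)=f_k'(0)=0$, $f_k''(0)\to1/(2J)$ and
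$$\sum_kf_k(v\cdot b_k)=\Phi^*(v)+\mathcal O(|v|^j).\tag{11}$$
Near zero, $\Phi$, the $f_k$ and their transforms are smooth and strongly convex, uniformly in $N$.

*Step 3: the data.* Family $k$ consists of the $2m$ points
$$\xi=(-\tau_{ki},y_k),\qquad\tau_{ki}=\bar N\Big(f_k^*\big(\tfrac i{\bar N}\big)-f_k^*\big(\tfrac{i-1}{\bar N}\big)\Big),\qquad-m<i\le m.$$
The numbers $\tau_{ki}$ increase with $i$, in steps of order exactly $1/N$. The base labeling gives label 1 to the points with $i\le0$ and label 2 to the others.

Add $N/2-Jm$ copies of an anchor $\xi_+$ with base label 1, and as many copies of an anchor $\xi_-$ with base label 2. Choose the anchors so that the two base clusters have sums $\pm\bar Ne_1/2$. Then $\xi_\pm=\pm e_1+o(1)$.

*Step 4: many near ties.* Consider labelings that agree with the base labeling on the anchors. Suppose that $m+l_k$ points of family $k$ have label 1. Then $a=\sum_kb_kl_k/\bar N=\mathcal O(m/N)$, and (10) applies. The coordinate $\sigma_1$ is largest when these points are those with $i\le l_k$. For that choice the sum of the $\tau_{ki}$ telescopes, so
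$$\delta\le\Phi(a)-\sum_kf_k^*(l_k/\bar N),\tag{12}$$
with equality for that choice.

Take $v=\nabla\Phi(a)=\mathcal O(m/N)$, so that $\Phi(a)=v\cdot a-\Phi^*(v)$. Fenchel's inequality and (11) bound the right side of (12) by
$$\sum_kf_k(v\cdot b_k)-\Phi^*(v)=\mathcal O((m/N)^j)=\mathcal O(N^{-2}).$$
Hence all these labelings have $\Psi_L\le\Psi_0+K$.

Conversely, let $|v|$ be at most a small constant times $m/N$, and let $l_k$ be the integer nearest to $\bar Nf_k'(v\cdot b_k)$. Then $|l_k|\le m$, and Fenchel's inequality for $f_k$ is an equality up to $\mathcal O(N^{-2})$. Since $\Phi(a)\ge v\cdot a-\Phi^*(v)$, the labeling that attains (12) has $\delta\ge-KN^{-2}$, and so $\Psi_L\ge\Psi_0-K$.

Its vector $a$ is within $K/N$ of the gradient at $v$ of the strongly convex function $\sum_kf_k(v\cdot b_k)$. A grid of vectors $v$, with spacing a large constant times $1/N$, therefore yields at least $m^D/K$ distinct labelings. Thus
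$$\mathcal E(\Psi_L)\ge\Psi_0+D\log m-K.\tag{13}$$

*Step 5: the factorized bound.* Let $q$ maximize $\Psi_L+H$. The base labeling has $E=0$, and $H\le N\log2$, so $E\ge-o(1)$ at $q$. The $\xi_n$ are bounded and sum to zero, which gives $|\sigma|\le K\min(u,1-u)$. Hence $u$ stays away from $0$ and $1$.

Let $p_\pm$ be the average of $q_{n1}$ over the copies of $\xi_\pm$. Then
$$u=\tfrac12(p_++p_-)+o(1),\qquad\sigma=\tfrac12(p_+-p_-)e_1+o(1).$$
At any limit point, $|\sigma|\le\min(u,1-u)$ and $|\sigma|^2\ge u(1-u)$. These force $u=\frac12$ and $\sigma=\pm\frac12e_1$. By exchanging the labels we may take the plus sign, and then $\nabla E\to(0,2e_1)$.

By stationarity, the log-odds of $q_{n1}$ equal $\bar N\,\nabla E\cdot(1,\xi_n)$. At the anchors they exceed $N$ in absolute value, with the sign of the base labeling. Within each family they are separated by a positive constant. A Bernoulli variable with log-odds $y$ has entropy at most $(1+|y|)e^{-|y|}$, so $H(q)\le K$.

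Under $q$, all anchors keep their base labels with probability at least $1-Ne^{-N}$. Every labeling has $\Psi_L\le\Psi_0+KN^2$. Step 4 and convexity therefore give $\Psi_L(q)\le\mathbb E_q\Psi_L(z)\le\Psi_0+K$, and so $\mathcal F(\Psi_L)\le\Psi_0+K$.

Together with (13), this shows $\Delta(\Psi_L)\ge D(1-2/j)\log N-K$. Since $j$ is arbitrary, the theorem follows. ∎

## 6 Summary and Future Work

We have replaced the $o(N)$ consistency of FAB by bounds that hold on every data set. They are optimal in order for exponential families, and optimal in the leading constant for tame components and for two unit-covariance Gaussians.

The bounds on the loss from factorization are general. The data-independent bound on the Laplace error, which links FIC itself to the marginal log-likelihood, was proved here only for Gaussian components. The exact constant for Gaussian mixtures with three or more components, or with unknown covariances, remains open. A further question is whether the counting argument extends to dependent latent variables, as in hidden Markov models.
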